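# On the Margin Needed to Evade Disjunctions of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attacker who sees only a classifier's labels can evade a convex negative class almost optimally when the features are continuous. With $n$ binary features, the same task can take exponentially many queries. We show that, for convex polytopes, the dividing line is an $L_1$ margin of about $\sqrt n$. Consider any disjunction of polynomially many linear classifiers, with arbitrary real weights and arbitrarily overlapping features. Given one negative instance with margin at least $C\sqrt n\log^3 n$, a randomized attack uses polynomially many queries and, with high probability, matches the Hamming cost of the cheapest instance that has this margin. At margin $o(\sqrt{n/\log n})$, polynomially many queries cannot match it within any constant factor. From a starting margin $r\le n/8$, the best achievable additive error relative to the true optimum is $\min\{n,n^{3/2}/r\}$, up to logarithmic factors. With a starting margin linear in $n$, the attack has error $o(n)$ against as many as $2^{o(n/\log^2 n)}$ components, while $2^{O(n)}$ components can prevent this.

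**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; F.2 [Analysis of Algorithms and Problem Complexity]

**Keywords:** Adversarial machine learning; evasion; membership queries

## 1. INTRODUCTION

Filters for spam, fraud and malware often run many tests and accept only the inputs that pass all of them. An attacker rarely knows these tests, but can submit inputs and watch which ones are blocked. The designer would like to know whether this feedback reveals a cheap way through.

Adversarial classifier reverse engineering (ACRE) [9] makes the question precise. Lowd and Meek [9] evade one linear classifier with binary features at twice the minimum cost. Nelson et al. [12] evade convex negative classes almost optimally when the features are continuous. Stevens and Lowd [15] study the case that combines the two difficulties, a convex polytope with binary features. They prove that a constant-factor approximation needs exponentially many queries in general, and give efficient attacks when no two components share a feature. They ask whether other conditions, such as bounds on relative weights, allow attacks when features overlap.

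The discrete case is hard because the attacker cannot take small steps. A fractional point can be tested by rounding it at random, but this moves each component's score by about $\sqrt n$ times its largest weight. That is far coarser than the precision required by algorithms for optimization with membership oracles [6, 7]. Moreover, the labels can conceal small weights entirely.

In this paper, we show that these effects cost the attacker a margin of about $\sqrt n$, and no more. For polytopes with polynomially many facets, we give a polynomial-query attack that starts from one instance with margin $C\sqrt n\log^3 n$ and competes with every instance that has this margin. It needs no assumption on signs, overlap or numerical precision. This is a counterpart, for binary queries, of the classical reduction from optimization to membership. To our knowledge, it is the first such guarantee for polytopes with arbitrary overlapping components.

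We begin with hardness results. They show that the margin cannot be reduced by more than logarithmic factors, that some bound on the number of components is needed, and that margins do not help against conjunctions. We then prove the main geometric fact: at a well-centered product distribution, the gradient of the probability of a negative label points toward every point with a large margin. Finally, we turn this fact into an attack.

## 2. ACRE LEARNING

The *instance space* is $\{0,1\}^n$. A *classifier* $c$ labels each instance '$-$' (innocent) or '$+$' (malicious), and a *membership query* returns the label of a chosen instance. The attacker knows an ideal instance $x^a$, a negative instance $x^-$, and a cost function

$$a(x)=\sum_{i=1}^n a_i\,|x_i-x_i^a|,\qquad 0\le a_i\le 1 .$$

Hamming cost is the case $a_i=1$. The same formula defines an affine function on $[0,1]^n$. The *minimal adversarial cost* (MAC) is the least cost of a negative instance. A class is *ACRE $k$-learnable* if polynomially many queries find a negative instance of cost at most $k$ times the MAC.

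Fractional points appear below as parameters of distributions, but every query is binary. Logarithms are natural, and $n$ is assumed to exceed an absolute constant. We use the inequalities of Hoeffding, Bernstein and Efron–Stein in their standard forms [1].

## 3. CONVEX POLYTOPES WITH A MARGIN

**Definition.** A *disjunction of $m$ linear classifiers* is given by functions $\ell_j(x)=w_j\cdot x-T_j$, for $j=1,\dots,m$. It labels $x$ negative exactly when $g(x)=\max_j\ell_j(x)<0$. A *conjunction* labels $x$ negative when at least one $\ell_j(x)<0$.

We discard constant components and scale the others so that $\|w_j\|_\infty=1$.

**Definition.** The *margin* of a point $z\in[0,1]^n$ is its $L_1$ distance to the positive region of $\mathbb R^n$.

For a negative point of a disjunction, the margin equals $-g(z)$. It is the least slack of any component, measured in units of that component's largest weight. It is concave on the negative region and 1-Lipschitz in $L_1$. A margin assumption is the analogue of the ball around $x^-$ assumed by Nelson et al. [12].

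Margins are also something defenders seek. Demontis et al. [5] bound the weights of a linear classifier so that many changes are needed to alter its decision. In another direction, Messana et al. [11] develop practical methods for binary optimization under unknown knapsack constraints from membership queries. Our concern is with worst-case guarantees.

### 3.1 Hardness Results

In this subsection the cost is Hamming cost, $x^a=\mathbf 0$ and $x^-=\mathbf 1$. The bounds apply to randomized attacks that succeed with probability at least $1/2$ on every classifier in the family. As in [15], the proofs hide a set of useful features. Here they must do so while preserving a margin.

**Theorem 1.** *There are families of disjunctions with at most $n$ components, in which $x^-$ has margin at least $r$, with the following properties.*

*(a) For integers $2\le 2r\le k\le n/4$: some instance of cost $k$ has margin at least $r$, but finding a negative instance of cost below $n/8$ takes at least $\frac14e^{k/(32r^2)}-1$ queries.*

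*(b) For integers $1\le s\le r\le n/8$: finding a negative instance of cost below $\mathrm{MAC}+ns/(8r)$ takes at least $\frac14e^{\lfloor n/4\rfloor/(8s^2)}-1$ queries.*

*Proof.* Both parts use the same construction, with parameters $s\le r$, $k\le n/4$ and $0<\delta\le1$. Choose a set $U$ of $k$ pairs of features. Also choose disjoint blocks $A_1,\dots,A_q$ of $2r$ other features each, where $q=\lfloor n/(4r)\rfloor\ge n/(8r)$. Let $\sigma$ vanish outside $U$ and equal $(1,-1)$ or $(-1,1)$ on each pair, independently and uniformly. Component $j$ is negative when

$$\sum_{i\in A_j}x_i+\delta\,\sigma\cdot x>s-\tfrac12 .$$

Since $\sigma\cdot\mathbf 1=0$, the margin of $x^-$ is at least $r$. The indicator $y$ of the features with $\sigma_i=1$ has cost $k$, and $\sigma\cdot y=k$.

Let $c_0$ be the classifier obtained by setting $\delta=0$. It requires $s$ ones in every block. It agrees with the true classifier at $x$ whenever $|\delta\,\sigma\cdot x|<1/2$. For fixed $x$, Hoeffding's inequality bounds the probability of disagreement by $2e^{-1/(8\delta^2k)}$.

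Fix the attack's random choices and run it against $c_0$. This determines at most $Q$ queries and one output, all independent of $\sigma$. Except with probability $2(Q+1)e^{-1/(8\delta^2k)}$, the true classifier agrees with $c_0$ on all of them. The attack then returns the same output, which is positive or is negative under $c_0$. So beating the MAC of $c_0$ with probability $1/2$ requires $Q+1\ge\frac14e^{1/(8\delta^2k)}$.

For (a), take $s=r$ and $\delta=2r/k$. Then $y$ has margin at least $r$, and the MAC of $c_0$ is $qr\ge n/8$.

For (b), take $k=\lfloor n/4\rfloor$ and $\delta=s/k$. Add to both classifiers a component that is negative when $\sum_{i\in U}x_i>k-\frac12$. The margin of $x^-$ is still at least $r$. The instance $y$ is negative, so the true MAC is at most $k$. The MAC of $c_0$ is $k+qs\ge k+ns/(8r)$. □

Taking $k=\lfloor\varepsilon n\rfloor$ in (a) rules out every constant factor when $r=o(\sqrt{n/\log n})$. Taking $s=\min\{r,\lfloor\sqrt n/\log n\rfloor\}$ in (b) shows that polynomially many queries leave an additive error of

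$$\Omega\big(\min\{n,\ n^{3/2}/(r\log n)\}\big). \tag{1}$$

Even a linear margin is useless against conjunctions, or against unrestricted convex sets.

**Theorem 2.** *Let $1\le k\le n$ be an integer. There is a family of classifiers in which $x^-$ and some instance of cost at most $k$ both have margin at least $k/4$, but finding a negative instance of cost at most $n/2$ takes at least $\frac12e^{k/8}-1$ queries. The classifiers may be taken to be conjunctions of two linear classifiers, or disjunctions of at most $n2^n$.*

*Proof.* Let $y$ be uniformly random on the first $k$ features and zero elsewhere. Call an instance negative if its distance from $\mathbf 1$ or from $y$ is less than $k/4$. The distance from a fixed instance is affine on $[0,1]^n$, with coefficients $\pm1$. So this is a conjunction of two linear classifiers with the stated margins.

Alternatively, take the points of $\mathbb R^n$ at $L_1$ distance less than $k/4$ from the segment joining $\mathbf 1$ and $y$. The distance from an instance to this segment is attained at an endpoint, again by affineness, so the labels are the same. This region is the interior of the sum of a segment and a cross-polytope. Each of its facets comes from a facet or a ridge of the cross-polytope, so it has at most $2^n+n2^{n-1}\le n2^n$ facets.

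Instances in the ball around $\mathbf 1$ cost more than $n/2$. A fixed instance lies in the ball around $y$ with probability at most $e^{-k/8}$. Now repeat the argument of Theorem 1, with $c_0$ negative only on the first ball. □

## 4. LARGE MARGINS

We now show that a slightly larger margin than in Theorem 1(a) makes every disjunction with polynomially many components vulnerable. For general $m$, put $L=1+\log m$ and

$$r_*=C\sqrt n\,\log n\cdot\min\big\{L\log n,\ n^{1/4}+\sqrt L\big\},$$

where $C$ is a sufficiently large absolute constant. Thus $r_*=O(\sqrt n\log^3n)$ for polynomial $m$, and $r_*=o(n)$ when $\log m=o(n/\log^2n)$.

### 4.1 Finding a Direction

Let $f$ be the indicator of the negative instances. For $p\in(0,1)^n$, let $\mu_p$ be the product distribution with mean $p$, and let $F(p)=\mathbb E_{\mu_p}f$. Write $\Delta_ih(x)$ for the value of $h$ with $x_i$ set to 1 minus its value with $x_i$ set to 0. Then $\partial_iF=\mathbb E\,\Delta_if$, so queries can estimate $\nabla F$. Finally, define

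$$\chi(z,p)=\sum_i\frac{(z_i-p_i)^2}{p_i(1-p_i)} .$$

**Theorem 3.** *Consider any disjunction of $m$ linear classifiers. If $z\in[0,1]^n$ has margin at least $r_*-1$, and $p\in(0,1)^n$ satisfies $\chi(z,p)\le9n\log n$, then*

$$\nabla F(p)\cdot(z-p)\ \ge\ \frac{F(p)(1-F(p))}{\sqrt n}-n^{-10}.$$

For one halfspace with small weights, it is known that the degree-one Fourier coefficients are nearly proportional to the weights [10]. Theorem 3 gives a statement of this kind for polytopes.

Our smoothing, a cutoff applied to a soft maximum, comes from work on high-dimensional Gaussian approximation [3]. The recent nearly optimal bounds in that area [4, 8] are the closest analytic results, and [4] also combines logistic smoothing with integration by parts. We do not use those bounds. We need the sign of a derivative, so our errors must be proportional to the probability mass near the boundary, however small that mass is.

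Fix $z$ and $p$, and put $r=r_*-1$. If $r>n$, then $F\equiv1$ and the theorem is trivial, so assume $r\le n$. Expectations are over $x\sim\mu_p$. Constants in $O(\cdot)$ are absolute and do not depend on $C$.

With $\xi_i=(x_i-p_i)/(p_i(1-p_i))$, every function $h$ satisfies

$$\mathbb E\,\Delta_ih=\mathbb E[\xi_ih]. \tag{2}$$

For $\lambda>0$, let $I_\lambda=\{i:|z_i-p_i|\le\lambda p_i(1-p_i)\}$. The bound on $\chi$ gives

$$\sum_{i\notin I_\lambda}|z_i-p_i|\le 9n\log n/\lambda . \tag{3}$$

Suppose $v$ is supported on $I_\lambda$ and $|v_i|\le|z_i-p_i|$. The variables $v_i\xi_i$ are independent, centered and bounded by $\lambda$, with total variance at most $\chi(z,p)$. By Bernstein's inequality,

$$\Pr\Big[\Big|\sum_iv_i\xi_i\Big|>\sqrt{18\,nt\log n}+\lambda t\Big]\le2e^{-t}. \tag{4}$$

Let $u$ equal $z-p$ on $I_{\sqrt n}$ and zero elsewhere. Then $|u_i\xi_i|\le\sqrt n$ and $\|z-p-u\|_1\le9\sqrt n\log n$.

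**Definition.** A *surrogate of width $\tau\ge1$* is a convex function $G$ with $g\le G\le g+\tau$, together with a subgradient $\omega(x)$ at each point that lies in the convex hull of the $w_j$. We set

$$\psi=\frac1{1+e^{G/\tau}},\qquad \beta=\psi(1-\psi),\qquad b=\mathbb E\beta,\qquad \mathcal E=\sum_iu_i\,\mathbb E\big[\tau\Delta_i\psi+\beta\omega_i\big].$$

Here $b$ measures the mass near the boundary. The quantity $\mathcal E$ is the error made by replacing differences of $\psi$ with derivatives.

**Lemma 1.** *For every surrogate, $b\ge F(p)(1-F(p))/(3n)$ and*

$$\tau\,\nabla F(p)\cdot(z-p)\ \ge\ b\Big(r-O\big(\tau\sqrt n\log n+\sqrt{nL}\big)\Big)-|\mathcal E|-\tau n^{-11}.$$

*Proof.* If $\Delta_if(x)\ne0$, then $|g(x)|\le1$, so $|G(x)|\le2\tau$ and $\beta(x)\ge1/10$. Hence $\mathbb E|\Delta_if|\le10b$. The Efron–Stein inequality gives

$$F(p)(1-F(p))\le\sum_ip_i(1-p_i)\,\mathbb E(\Delta_if)^2\le 3nb .$$

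Let $S=\sum_iu_i\xi_i$. The same bound on $\mathbb E|\Delta_if|$, with (2), gives

$$\nabla F(p)\cdot(z-p)\ge\mathbb E[fS]-90\,b\sqrt n\log n .$$

Next we replace $f$ by $\psi$. If $f=0$, then $G\ge0$ and $\psi\le1/2$. If $f=1$, then $G\le\tau$ and $\psi\ge1/(1+e)$. In both cases $|f-\psi|\le4\beta$. By (4), $|S|=O(\sqrt n\log n)$ except with probability $2n^{-20}$, and $|S|\le n^{3/2}$ always. Therefore

$$\mathbb E[fS]\ge\mathbb E[\psi S]-O(b\sqrt n\log n)-n^{-12}.$$

By (2), $\tau\,\mathbb E[\psi S]=\mathcal E-\mathbb E[\beta\,\omega\cdot u]$. Write

$$-\omega\cdot u=\omega\cdot(x-z)+\omega\cdot(p-x)+\omega\cdot(z-p-u).$$

By convexity, the first term is at least $G(x)-G(z)\ge G(x)+r-\tau$. By Hoeffding's inequality and a union bound over the $w_j$, the second is at least $-\sqrt{n(L+20\log n)}$, except with probability $2n^{-20}$. The third is at least $-9\sqrt n\log n$. So outside this exceptional event, and whenever $G(x)\ge-\tau\sqrt n$,

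$$-\omega\cdot u\ \ge\ H:=r-O\big(\tau\sqrt n\log n+\sqrt{nL}\big).$$

If $G(x)<-\tau\sqrt n$, then $\beta(x)\le e^{-\sqrt n}$. At every $x$ we have $-\omega\cdot u\ge-n\ge H-2n$. It follows that $-\mathbb E[\beta\,\omega\cdot u]\ge bH-n^{-12}$. Combining these bounds proves the lemma. □

A termwise Taylor bound on $\mathcal E$ is of order $bn/\tau$ at best, and leads to a margin of $n^{3/4}$. To reach $\sqrt n$, we expand each derivative in *differences* of higher derivatives. Identity (2) then turns each error term into a centered sum, where cancellation occurs.

**Lemma 2.** *Let $K=\lceil8\log n\rceil$. The function $G=4K\log\sum_je^{\ell_j/(4K)}$, with $\omega=\nabla G$, is a surrogate of width $\tau=4KL$, and*

$$|\mathcal E|\le O\big(b\sqrt n\,(L+\log n)\big)+\tau n^{-11}.$$

*Proof.* The function $G$ is convex, and $g\le G\le g+4K\log m$. Its gradient is $\sum_j\pi_jw_j$, where $\pi$ is the probability vector proportional to $e^{\ell_j/(4K)}$. So it is a surrogate. Since $\nabla\psi=-\beta\omega/\tau$,

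$$\mathcal E=\tau\sum_iu_i\,\mathbb E[\Delta_i\psi-\partial_i\psi].$$

Write $\psi=\Psi(\ell_1,\dots,\ell_m)$, where $\Psi(\ell)=1/\big(1+(\sum_je^{\ell_j/(4K)})^{1/L}\big)$. We first claim that

$$\sum_{J\in[m]^k}|\partial_J\Psi|\le4\beta/\tau\qquad(1\le k\le K). \tag{5}$$

Give power series in $\zeta\in\mathbb R^m$ the submultiplicative norm $\|\sum h_\alpha\zeta^\alpha\|=\sum|h_\alpha|K^{|\alpha|}$. Put

$$Y=\sum_j\pi_j\big(e^{\zeta_j/(4K)}-1\big),\qquad V=(1+Y)^{1/L}-1 .$$

Then $\|Y\|=e^{1/4}-1<1/3$. Since $|\binom{1/L}{k}|\le1/L$ for $k\ge1$, we get $\|V\|\le1/(2L)$. Direct substitution shows that

$$\Psi(\ell+\zeta)-\Psi(\ell)=\frac{-\beta V}{1+(1-\psi)V},$$

which has norm at most $\beta/L$. The left side of (5) is $k!$ times the sum of the absolute values of the degree-$k$ coefficients. It is therefore at most $k!\,K^{-k}\beta/L\le\beta/(KL)$, as claimed.

For $J=(j_1,\dots,j_k)$, let $w_{J,i}=w_{j_1i}\cdots w_{j_ki}\in[-1,1]$. Then $\partial_i^k\psi=\sum_Jw_{J,i}\,\partial_J\Psi$. In particular, $|\partial_i^K\psi|\le1$ everywhere.

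The Bernoulli polynomials satisfy $|B_k|/k!\le4(2\pi)^{-k}$ on $[0,1]$ for $k\ge1$. For smooth $h$ and $t\in\{0,1\}$, the Euler–Maclaurin formula states that

$$h'(t)=h(1)-h(0)+\sum_{k=1}^{K-1}\frac{B_k(t)}{k!}\big(h^{(k)}(1)-h^{(k)}(0)\big)+\mathrm{Rem},$$

with $|\mathrm{Rem}|\le4(2\pi)^{1-K}\max_{[0,1]}|h^{(K)}|$. Apply it to $\psi$ along coordinate $i$, with $t=x_i$, and let $\gamma_{ik}=\mathbb E[B_k(x_i)]/k!$. The difference $\Delta_i\partial_i^k\psi$ does not depend on $x_i$. So by (2), the $k$th term has expectation $\gamma_{ik}\mathbb E[\xi_i\,\partial_i^k\psi]$. Multiplying by $u_i$ and summing gives

$$\frac{|\mathcal E|}\tau\le\sum_{k=1}^{K-1}\mathbb E\sum_{J\in[m]^k}|\partial_J\Psi|\,|S_J|+4n(2\pi)^{1-K},\qquad S_J=\sum_i\gamma_{ik}w_{J,i}u_i\xi_i .$$

The coefficients of $S_J$ do not depend on $x$. Apply (4) to $S_J/(4(2\pi)^{-k})$, with $\lambda=\sqrt n$ and $t=k(L+20\log n)$, and take a union bound over the $m^k$ choices of $J$. Except with probability $2n^{-20}$,

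$$\max_{J\in[m]^k}|S_J|=O\big(k(2\pi)^{-k}\sqrt n\,(L+\log n)\big).$$

Now use (5) and sum over $k$. Since $|S_J|\le n^{3/2}$ always, the exceptional events contribute at most $2Kn^{-18}$. The remainder is at most $n^{-12}$ by the choice of $K$. □

When $m$ is very large, the soft maximum is too wide, and we use $g$ itself. The next proof adapts an idea from Lee et al. [7]: the second derivatives of a convex function have a fixed sign, so integration by parts bounds their average size.

**Lemma 3.** *Let $G=g$, and let $\omega(x)=w_j$ for the first $j$ attaining the maximum at $x$. This is a surrogate of width $\tau=n^{1/4}$, and*

$$|\mathcal E|\le O\big(b\,(n^{3/4}+\sqrt{nL}\log n)\big)+\tau n^{-11}.$$

*Proof.* We have $|d\log\beta/dG|\le1/\tau$. So a change of at most 1 in $G$ changes $\beta$ by at most $2\beta/\tau$. The mean value theorem then gives $|\tau\Delta_i\psi+\beta\Delta_ig|\le2\beta/\tau$.

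By convexity, $\Delta_ig$ is at least the value of $\omega_i$ at $x_i=0$ and at most its value at $x_i=1$. Hence $|\Delta_ig-\omega_i|\le\Delta_i\omega_i\le2$, and

$$|\mathcal E|\le\frac{2bn}\tau+\sum_i|u_i|\,\mathbb E[\beta\,\Delta_i\omega_i].$$

Take $\lambda=\sqrt{n/L}$. By (3), the terms outside $I_\lambda$ total at most $18b\sqrt{nL}\log n$. For the others, use $\beta\,\Delta_i\omega_i\le\Delta_i(\beta\omega_i)+2\beta/\tau$ and (2). They total at most

$$\frac{2bn}\tau+\mathbb E\Big[\beta\,\max_j\Big|\sum_{i\in I_\lambda}|u_i|\,w_{ji}\,\xi_i\Big|\Big].$$

By (4) with $t=L+20\log n$, the maximum is $O(\sqrt{nL}\log n)$ except with probability $2n^{-20}$. It is always at most $n^{3/2}$. □

*Proof of Theorem 3.* Use Lemma 2 if $L\log n\le n^{1/4}+\sqrt L$, and Lemma 3 otherwise. In either case, $\tau\sqrt n\log n$, $\sqrt{nL}$ and the coefficient of $b$ in the bound on $|\mathcal E|$ are all $O(r_*/C)$. For large enough $C$, Lemma 1 therefore gives

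$$\nabla F(p)\cdot(z-p)\ge3b\sqrt n-2n^{-11}.$$

The lower bound on $b$ in Lemma 1 completes the proof. □

### 4.2 Evading the Polytope

Theorem 3 supplies a useful direction only while $\chi(z,p)$ is small. This can fail at the start, because $p$ is close to a corner of the cube. We therefore lower the desired cost slowly and keep $p$ centered with the barrier

$$\Phi(p)=-\sum_i\log\big(p_i(1-p_i)\big).$$

Its gradient is a bijection from $(0,1)^n$ to $\mathbb R^n$ that acts on each coordinate separately, and $\partial_i^2\Phi\ge8$.

Algorithm 1 is a form of mirror descent [13] that switches between the constraint and the objective, as in Polyak's method [14]. Estimating a normal vector from random labels is also the basis of practical attacks on continuous classifiers [2]. The algorithm does not need to know $m$ or the margin.

---

**Algorithm 1** FindPolytopeIMAC$(x^a,x^-)$

1. Let $p$ be $x^-$ with its entries clipped to $[\eta,1-\eta]$, where $\eta=1/(8n)$. Set $h\leftarrow a(p)+1/8$.
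2. Repeat for $2n^9$ rounds:
   - Draw $n^7$ instances from $\mu_p$. Query each one and its $n$ neighbors.
   - Let $\hat F$ and $\hat d_i$ be the sample means of $f$ and $\Delta_if$.
   - If $\hat F<1-\frac1{50n}$, set $v\leftarrow\hat d$ (*label step*).
   - Otherwise, if $a(p)>h$, set $v\leftarrow-\nabla a$ (*cost step*).
   - Otherwise, set $v\leftarrow-n^{-3}\nabla\Phi(p)$ (*centering step*).
   - Replace $p$ by the point $p'$ with $\nabla\Phi(p')=\nabla\Phi(p)+n^{-3}v$.
   - Set $h\leftarrow h-n^{-8}$.
3. Return the cheapest negative instance seen, including $x^-$.

---

**Theorem 4.** *Consider any disjunction of $m$ linear classifiers in which $x^-$ has margin at least $r_*$. Let $a^*$ be the least cost of a point of $[0,1]^n$ with margin at least $r_*$. Algorithm 1 makes $O(n^{17})$ queries and polynomially many real arithmetic operations. With probability at least $1-e^{-n/3}$, it returns a negative instance of cost at most $a^*+1/2$.*

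For Hamming cost, the output is thus no more expensive than any instance with margin $r_*$.

*Proof.* The resource bounds are immediate. Assume $a(x^-)>a^*+1/2$, since otherwise there is nothing to prove. Write $p_t$ and $h_t$ for the values at the start of round $t=0,1,\dots$

Call round $t$ *good* if $F(p_t)\ge1-\frac3{100n}$ and $a(p_t)\le a^*+\frac14$. In a good round, Markov's inequality shows that each sample is negative and costs at most $a^*+1/2$ with probability at least

$$\frac1{4n+2}-\frac3{100n}\ge\frac1{10n}.$$

In any round, each of the $n+1$ estimates is within $n^{-3}$ of its expectation except with probability $2e^{-n/2}$. So with probability at least $1-e^{-n/3}$, all estimates are this accurate and every good round yields a suitable output. Assume this event, and suppose for a contradiction that no round is good.

In a label step, $F(p_t)\le1-\frac1{100n}$. In any other step, $F(p_t)\ge1-\frac3{100n}$, and hence $a(p_t)>a^*+\frac14$.

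*A moving target.* Take a point attaining $a^*$ and clip its entries to $[\eta,1-\eta]$, obtaining $\bar z$. Clipping changes costs and margins by at most $1/8$. Thus $a(\bar z)\le a^*+\frac18$ and $a(p_0)-a(\bar z)\ge\frac14$. Let $z_t$ be the point on the segment from $p_0$ to $\bar z$ with

$$a(z_t)=\max\{h_t-\tfrac18,\ a(\bar z)\}.$$

Then $z_0=p_0$ and $\|z_{t+1}-z_t\|_\infty\le4n^{-8}$. Every $z_t$ lies in $[\eta,1-\eta]^n$ and, by concavity, has margin at least $r_*-1$.

*The potential.* Define

$$D(z,p)=\Phi(z)-\Phi(p)-\nabla\Phi(p)\cdot(z-p)\ge0,\qquad R(z,p)=\sum_i\Big(\frac{z_i}{p_i}+\frac{1-z_i}{1-p_i}\Big).$$

Direct calculation gives $-\nabla\Phi(p)\cdot(z-p)=R-2n$ and $\chi\le R$. Also, $D$ is the sum of $\rho-1-\log\rho$ over the $2n$ ratios $\rho$ appearing in $R$. Since $\log\rho\le\rho/2$, we have $R\le2D+4n$.

Let $D_t=D(z_t,p_t)$. We prove by induction that

$$D_t\le4n\log n\qquad\text{and}\qquad F(p_t)\ge1/2. \tag{6}$$

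Initially $D_0=0$ and $F(p_0)\ge1-n\eta=7/8$. Suppose (6) holds through round $t$. Then $\chi(z_t,p_t)\le R(z_t,p_t)\le9n\log n$, so Theorem 3 applies. Moreover,

$$\|\nabla\Phi(p_t)\|_1\le R(z_t,p_t)/\eta\le n^3/32,$$

so $\|v\|_\infty\le1$ in all three kinds of step. We bound $v\cdot(z_t-p_t)$ in each.

- In a label step, Theorem 3 gives $v\cdot(z_t-p_t)\ge n^{-3/2}/200-n^{-10}-n^{-2}\ge n^{-2}$.
- In a cost step, $a(p_t)$ exceeds both $h_t$ and $a(\bar z)+\frac18$. So $v\cdot(z_t-p_t)=a(p_t)-a(z_t)\ge\frac18$.
- In a centering step, $v\cdot(z_t-p_t)=n^{-3}(R-2n)\ge-2n^{-2}$. We also have $R-2n=D_t-\Phi(z_t)+\Phi(p_t)\ge D_t-2n\log n$. So $v\cdot(z_t-p_t)\ge n^{-2}$ whenever $D_t\ge3n\log n$.

Let $\delta=p_{t+1}-p_t$. Since $\partial_i^2\Phi\ge8$,

$$|\delta_i|\le n^{-3}/8\qquad\text{and}\qquad v_i\delta_i\ge8n^3\delta_i^2 .$$

The definition of $D$ gives

$$D(z_t,p_{t+1})=D_t-n^{-3}v\cdot(z_t-p_t)+D(p_t,p_{t+1}),$$

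and $D(p_t,p_{t+1})\le D(p_t,p_{t+1})+D(p_{t+1},p_t)=n^{-3}v\cdot\delta\le n^{-5}/8$.

On $[\eta,1-\eta]^n$, the gradient of $D(\cdot,p_{t+1})$ is $\nabla\Phi(\cdot)-\nabla\Phi(p_{t+1})$. Its $L_1$ norm is at most $8n^2+n^3/32+n^{-2}\le n^3/16$. So moving the target from $z_t$ to $z_{t+1}$ adds at most $n^{-5}/4$. Altogether,

$$D_{t+1}\le D_t-n^{-5}/2, \tag{7}$$

except possibly in a centering step with $D_t<3n\log n$. In that case $D_{t+1}\le D_t+3n^{-5}$. This proves the first half of (6) for round $t+1$.

For the second half, note that $|\partial_iF|\le1$ and $|\partial_i\partial_jF|\le2$. After a cost or centering step, $F(p_{t+1})\ge1-\frac3{100n}-\|\delta\|_1\ge7/8$. In a label step, Taylor's theorem gives

$$F(p_{t+1})-F(p_t)\ge\sum_i\big(8n^3\delta_i^2-n^{-3}|\delta_i|-n\delta_i^2\big)\ge-n^{-8}.$$

A run of consecutive label steps starts with $F\ge7/8$. By (7), it has length at most $8n^6\log n$. Hence $F(p_{t+1})\ge1/2$, and the induction is complete.

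Finally, $h_t<0$ once $t\ge(n+1)n^8$, so no centering step occurs after that time. Then (7) holds in each of the remaining $n^9-n^8$ rounds. This makes $D_t$ negative, a contradiction. □

We can now compare the output with the true optimum, which need not have any margin.

**Corollary 1.** *If $x^-$ has margin $r\ge r_*$ in a disjunction of $m$ linear classifiers, then with probability at least $1-e^{-n/3}$, Algorithm 1 returns a negative instance of cost at most*

$$\mathrm{MAC}+\frac{r_*}{r}\big(a(x^-)-\mathrm{MAC}\big)+\frac12 .$$

*Proof.* Let $x^*$ attain the MAC. By concavity, $(1-r_*/r)\,x^*+(r_*/r)\,x^-$ has margin at least $r_*$. Apply Theorem 4. □

For polynomially many components, the additive error is $O(n^{3/2}\log^3n/r)$. When $r<r_*$, simply returning $x^-$ has error at most $n$. Together these match (1) within a factor of $O(\log^4n)$ for every $1\le r\le n/8$.

If $r=\Omega(n)$, the error is $o(n)$ for all $m$ with $\log m=o(n/\log^2n)$. By Theorem 2, this fails for $m=n2^n$.

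## 5. CONCLUSION

Earlier work showed that convex polytopes are easy to evade with continuous features and can be exponentially hard with binary ones. For polytopes with polynomially many facets, we located the transition at an $L_1$ margin of $\sqrt n$, up to logarithmic factors. Above it, one attack matches the cheapest instance with that margin, whatever the signs and overlap of the components. Below it, polynomially many queries cannot guarantee any constant factor.

For a defender, this means that adding components cannot by itself hide cheap instances with large margins, once the attacker holds one instance with such a margin. Bounding the weights may raise the cost of evasion, but any resulting increase in margins also helps the attacker approach that cost.

These guarantees are asymptotic. We have not optimized the degree of the polynomial, and Algorithm 1 as stated is not practical. The exact dependence on $m$ between the polynomial and exponential regimes remains open. So does the case of heavy-tailed weights, where a few large weights make the $L_1$ margin small even though labels are stable under many changes.
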